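\documentclass{amsart}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\E}{\mathbf E}
\newcommand{\ff}{\Hat{\Hat f}}

\begin{document}

\title[A short proof of asymptotic efficiency]{A Short Proof of Asymptotic
Efficiency for Linear Functionals in Inverse Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper we will give a short proof of the theorem of Klaassen
\emph{et al.} (2002) that, in inverse regression with known error density,
one scoring step makes the plug-in estimator of a linear functional
asymptotically efficient. The error in the fitted regression function lies
in a fixed finite dimensional space, and it hardly changes when one
observation is replaced. Each of these two facts reduces one of the two
remainder terms to the mean integrated squared error. The argument needs
fewer conditions than the original one and bounds the remainder for every
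sample size.
\end{abstract}

\maketitle

\section{\textbf{Introduction}}

When a regression function is observed through a linear operator, a linear
functional of it is commonly estimated by substituting an orthonormal series
estimator. Klaassen \emph{et al.} (2001) found that the resulting estimator
is in general not asymptotically efficient (AE). Klaassen \emph{et al.}
(2002), to be called KLR, then corrected it by the one-step method of Bickel
\emph{et al.} (1993) and proved that the corrected estimator is AE. Our
purpose is to give a simpler proof of that theorem, for the same estimator
and the full range $m=o(\sqrt n)$ of truncation indices.

The difficulty is that the series estimator and its correction are computed
from the same data. As in KLR we start from a Taylor expansion, which leaves
a linear and a quadratic remainder. KLR split each of these into low and high
frequencies. They evaluate the low frequency parts by classifying the
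coincidences among the indices of a fourfold and a threefold sum over the
sample, and they need absolute summability of the Fourier coefficients for
one of the other parts. Here neither remainder will be split. Adjoining the
true regression function to the basis functions in use yields a nonrandom
space of dimension at most $m+2$ that contains the whole estimation error,
bias included. This settles the linear remainder. Replacing one observation
by an independent copy settles the quadratic remainder. No mixed moments of
sums have to be evaluated.

Both devices are familiar in other contexts. Bounding an empirical process on
a finite dimensional space through an orthonormal basis is standard in model
selection (Birg\'e \& Massart (1997)). Replacement of an observation is the
basic tool in the theory of algorithmic stability (Bousquet \& Elisseeff
(2002)). Leave-one-out conditions for one-step estimators without sample
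splitting go back to Schick (1987); see also Forrester \emph{et al.} (2003).
The closest later work known to us is Chen \emph{et al.} (2022), whose
Lemma 2 derives stochastic equicontinuity from stability and offers another
route to the theorem. Its proof replaces pairs of observations and doubly
centers the covariances between the summands. We will need neither that
argument nor the convergence of an empirical Gram matrix, on which the usual
theory of series regression rests (Newey (1997)).

Sections 2 and 3 describe the model and the estimator. The theorem and its
proof are in Section 4. Section 5 recovers the second theorem of KLR, and
Section 6 contains some comments. The following situation may be kept in mind
(see also Section 6.1).
\bigskip

\textbf{Example. }
A particle leaves the origin with unknown velocity $f\in L^2([0,1])$. Its
position $(Kf)(x)=\int_0^x f(z)\,dz$ is measured with error at uniformly
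distributed times, and a weighted mean velocity $\int_0^1 f(z)\varphi(z)\,dz$
is to be estimated. Here $K\varphi_k=\rho_ke_k$ for $k=0,1,\cdots$, where
\begin{equation}
\varphi_k(z)=\sqrt2\cos(k+\tfrac12)\pi z,\quad
e_k(x)=\sqrt2\sin(k+\tfrac12)\pi x,\quad
\rho_k=\frac1{(k+\frac12)\pi}. \tag{1.1}
\end{equation}

\section{\textbf{The model, the functional, and the conditions}}

Let $K:L^2(\nu)\to L^2(\mu)$ be a bounded injective linear operator between
real separable Hilbert spaces, where $\mu$ is a probability measure on
$\mathbf X$. The data $(X_1,Y_1),\cdots,(X_n,Y_n)$ are independent copies of
$(X,Y)$, with
\begin{equation}
Y=g(X)+\varepsilon,\quad g=Kf,\quad f\in L^2(\nu). \tag{2.1}
\end{equation}
The design variable $X$ has distribution $\mu$. The error $\varepsilon$ is
independent of $X$ and has mean zero, finite variance $\sigma^2$, and known
density $\psi$. In particular $\E Y^2=\|g\|^2+\sigma^2<\infty$.

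We suppose that $L^2(\nu)$ has an orthonormal basis
$\varphi_0,\varphi_1,\cdots$ with $K^*K\varphi_k=\rho_k^2\varphi_k$, where
$0<\rho_k\le\|K\|$. The functions $e_k=K\varphi_k/\rho_k$, denoted by
$\varphi_{V,k}$ in KLR, are then orthonormal in $L^2(\mu)$. Writing
$f_k=\langle f,\varphi_k\rangle$ we have
\begin{equation}
K^*e_k=\rho_k\varphi_k,\qquad g=\sum_{k\ge0}\rho_kf_ke_k. \tag{2.2}
\end{equation}
It will be assumed that
\begin{equation}
B=\sup_{x\in\mathbf X,\,k\ge0}|e_k(x)|<\infty. \tag{2.3}
\end{equation}

The density $\psi$ is positive and twice differentiable, and its score
$\Lambda=-\psi'/\psi$ is such that
\begin{equation}
\Lambda',\ \Lambda''\text{ exist and are bounded},\qquad
\E\Lambda^2(\varepsilon)=\E\Lambda'(\varepsilon)=I(\psi)<\infty. \tag{2.4}
\end{equation}
Since $\psi$ is not constant we have $I(\psi)>0$, and since $\psi$ and
$\psi'$ are both integrable we have $\E\Lambda(\varepsilon)=-\int\psi'=0$.

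The quantity to be estimated is $f_\varphi=\langle f,\varphi\rangle$, where
\begin{equation}
\varphi=K^*\gamma\ \text{ for a bounded function }
\gamma\in\overline{\mathfrak R_K}, \tag{2.5}
\end{equation}
and $\overline{\mathfrak R_K}$ is the closure of the range of $K$. The main
theorem of KLR concerns the Fourier coefficient $f_0$, which by (2.2) and
(2.3) is the special case
\begin{equation}
\varphi=\varphi_0,\qquad \gamma=e_0/\rho_0. \tag{2.6}
\end{equation}

Finally, the truncation index $m=m(n)$, $1\le m\le n$, should satisfy
\begin{equation}
\sqrt n\,r_n\to0,\text{ as }n\to\infty,\quad\text{where }\
r_n=\frac mn+\sum_{k>m}\rho_k^2f_k^2. \tag{2.7}
\end{equation}
KLR require $m\to\infty$, $m/\sqrt n\to0$, and $\sqrt n\sum_{k>m}f_k^2\to0$,
which imply (2.7). The above conditions on $K$ and $\psi$ are theirs. Their
two remaining conditions, uniform boundedness of the $\varphi_k$ and
$\sum_{k>m}|f_k|\to0$, will not be used.

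Throughout, $C$ is a generic finite constant that depends only on $B$,
$\psi$, $\sup|\gamma|$, and an upper bound for $\|g\|$.

\section{\textbf{The estimator and the optimal variance}}

The series estimator of $f$ is
\begin{equation}
\hat f=\sum_{k\le m}\hat f_k\varphi_k,\qquad
\hat f_k=\frac1{n\rho_k}\sum_{i=1}^nY_ie_k(X_i), \tag{3.1}
\end{equation}
and the corrected estimator of $f_\varphi$ is
\begin{equation}
\ff_\varphi=\langle\hat f,\varphi\rangle+\frac1{nI(\psi)}\sum_{i=1}^n
\Lambda\bigl(Y_i-(K\hat f)(X_i)\bigr)\gamma(X_i). \tag{3.2}
\end{equation}
In the case (2.6) this is exactly the estimator $\ff_0$ in KLR's formula
(3.22).

We will work with the error $\Delta=K\hat f-g$, that is,
\begin{equation}
\Delta(x)=\frac1n\sum_{i=1}^nY_i\sum_{k\le m}e_k(X_i)e_k(x)-g(x),
\quad x\in\mathbf X. \tag{3.3}
\end{equation}
Because $\E Ye_k(X)=\langle g,e_k\rangle=\rho_kf_k$ and
$\mathbf{Var}\,Ye_k(X)\le B^2\E Y^2$, Parseval's identity gives the usual
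bound for the mean integrated squared error,
\begin{equation}
\E\|\Delta\|^2=\frac1n\sum_{k\le m}\mathbf{Var}\,Ye_k(X)
+\sum_{k>m}\rho_k^2f_k^2\le Cr_n. \tag{3.4}
\end{equation}

Next let us identify the optimal variance, obtained by projection in KLR. We
use the convolution theorem in the following form (van der Vaart (1998,
Theorem 25.20 and Lemma 25.23)). Consider paths through the true distribution
that are differentiable in quadratic mean and whose scores $s$ form a linear
space. Suppose that $\ell$ belongs to the $L^2$-closure of this space and
that the functional has derivative $\E\ell s$ along each path. Then the limit
law of any regular estimator is the convolution of Normal$(0,\E\ell^2)$ with
some distribution. Moreover, an estimator whose error equals
$n^{-1}\sum_i\ell_i+o_p(n^{-1/2})$, with $\ell_i$ the value of $\ell$ at the
$i$-th observation, is regular and attains this bound; in other words it is
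AE.

Along the path $f+th$, $h\in L^2(\nu)$, the density of $(X,Y)$ is
$\psi(y-g(x)-t(Kh)(x))$. Its square root is continuously differentiable in
$t$, and its Fisher information $I(\psi)\|Kh\|^2$ is finite and constant in
$t$. These properties imply differentiability in quadratic mean (van der
Vaart (1998, Lemma 7.6)), with score $s_h=\Lambda(\varepsilon)(Kh)(X)$ at
$t=0$. By (2.5) the variable
\begin{equation}
\ell=\frac{\Lambda(\varepsilon)\gamma(X)}{I(\psi)},\quad\text{for which }\
\E\ell=0,\quad\E\ell^2=\frac{\|\gamma\|^2}{I(\psi)}, \tag{3.5}
\end{equation}
lies in the closure of the space of these scores, and
$\E\ell s_h=\langle Kh,\gamma\rangle=\langle h,\varphi\rangle$ is the
derivative of the functional. Hence the optimal variance is
$\|\gamma\|^2/I(\psi)$.

\section{\textbf{The main theorem}}

\textbf{Theorem. }\emph{In the model of Section 2, let} (2.3) - (2.5)
\emph{hold. Then, for all $1\le m\le n$,}
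\begin{equation}
\E\Bigl|\ff_\varphi-f_\varphi-\frac1n\sum_{i=1}^n\ell_i\Bigr|\le Cr_n.
\tag{4.1}
\end{equation}
\emph{If} (2.7) \emph{holds as well, $\ff_\varphi$ is regular and
asymptotically efficient, with}
\begin{equation}
\sqrt n(\ff_\varphi-f_\varphi)\to_d
\text{ Normal}\left(0,\frac{\|\gamma\|^2}{I(\psi)}\right),
\text{ as }n\to\infty. \tag{4.2}
\end{equation}
\emph{In particular $\sqrt n(\ff_0-f_0)$ is asymptotically normal with mean
zero and the optimal variance $1/(\rho_0^2I(\psi))$.}
\medskip

\textbf{Proof. }
The variables $W_i=\Lambda'(\varepsilon_i)\gamma(X_i)/I(\psi)$ are bounded,
and (2.4) entails $\E W_ih(X_i)=\langle h,\gamma\rangle$ for every nonrandom
$h\in L^2(\mu)$. For such $h$ the linear form
\begin{equation}
L(h)=\langle h,\gamma\rangle-\frac1n\sum_{i=1}^nW_ih(X_i)
\quad\text{satisfies}\quad\E L(h)^2\le\frac Cn\|h\|^2, \tag{4.3}
\end{equation}
being an average of centered i.i.d. variables. Now substitute
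$\langle\hat f-f,\varphi\rangle=\langle\Delta,\gamma\rangle$ and
$Y_i-(K\hat f)(X_i)=\varepsilon_i-\Delta(X_i)$ in (3.2). Since $\Lambda''$
and $\gamma$ are bounded, Taylor's formula shows that
\begin{equation}
\Bigl|\ff_\varphi-f_\varphi-\frac1n\sum_{i=1}^n\ell_i\Bigr|
\le|L(\Delta)|+\frac Cn\sum_{i=1}^n\Delta(X_i)^2. \tag{4.4}
\end{equation}

For the first term on the right, observe that $\Delta$ lies in the nonrandom
space spanned by $g,e_0,\cdots,e_m$. Choose an orthonormal basis
$u_1,\cdots,u_d$ of this space, $d\le m+2$. Then
$\Delta=\sum_j\langle\Delta,u_j\rangle u_j$ outside a fixed $\mu$-null set,
so that $L(\Delta)=\sum_j\langle\Delta,u_j\rangle L(u_j)$ almost surely. From
$|ab|\le a^2+b^2$ and (4.3) we obtain
\begin{equation}
\E|L(\Delta)|\le\E\|\Delta\|^2+\sum_{j=1}^d\E L(u_j)^2
\le\E\|\Delta\|^2+C\,\frac mn. \tag{4.5}
\end{equation}

For the second term it suffices, by symmetry, to consider $i=1$. Let
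$\widetilde\Delta$ be the function (3.3) with $(X_1,Y_1)$ replaced by a copy
$(X_0,Y_0)$ that is independent of the sample. By (2.3),
\begin{equation}
|\Delta(x)-\widetilde\Delta(x)|\le B^2\,\frac{m+1}n\,(|Y_0|+|Y_1|),
\quad x\in\mathbf X. \tag{4.6}
\end{equation}
Since $\widetilde\Delta$ is distributed as $\Delta$ and independent of $X_1$,
we have $\E\widetilde\Delta(X_1)^2=\E\|\Delta\|^2$, and therefore
\begin{equation}
\E\Delta(X_1)^2\le2\,\E\|\Delta\|^2+C\Bigl(\frac mn\Bigr)^2. \tag{4.7}
\end{equation}

In view of (3.4) and $m\le n$, the bounds (4.5) and (4.7) are both at most
$Cr_n$, which proves (4.1). Under (2.7) it follows that
$\ff_\varphi-f_\varphi=n^{-1}\sum_i\ell_i+o_p(n^{-1/2})$. The central limit
theorem and (3.5) now give (4.2), and regularity and efficiency follow from
Section 3. The last statement is the case (2.6), where $\|\gamma\|=1/\rho_0$.
This completes the proof.

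\section{\textbf{Functionals with summable coefficients}}

The second theorem of KLR deals with functions $\varphi$ whose coefficients
$c_k=\langle\varphi,\varphi_k\rangle$ satisfy
\begin{equation}
\sum_{k\ge0}|c_k|/\rho_k<\infty. \tag{5.1}
\end{equation}
By (2.3) the series $\gamma=\sum_kc_ke_k/\rho_k$ then converges uniformly,
and (2.2) shows that (2.5) holds. Inserting this series in (3.2) we find
\begin{equation}
\ff_\varphi=\sum_{k\ge0}c_k\ff_{\varphi_k}. \tag{5.2}
\end{equation}
This is the estimator in Section 5 of KLR, so that their second theorem is
also a special case of (4.2).

It should be noted that for $k>m$ the initial estimate in $\ff_{\varphi_k}$
is the plug-in value $\langle\hat f,\varphi_k\rangle=0$, as KLR's
decomposition (5.5) presupposes. Starting from the empirical coefficients
$\hat f_k$ for all $k$ would add a term with mean $\sum_{k>m}c_kf_k$, which
need not be $o(n^{-1/2})$. For instance, it is of order $n^{-9/20}$ when $K$
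is the identity, $f_k=(k+1)^{-2}$, $c_k$ is proportional to $(k+1)^{-5/4}$,
and $m\asymp n^{1/5}$.

\section{\textbf{Some comments on the conditions and the remainder}}

\textbf{6.1. The conditions.} In the example of Section 1 condition (2.3)
holds with $B=\sqrt2$, and $r_n\le m/n+\|f\|^2/m^2$. With $m\asymp n^{1/3}$,
condition (2.7) is thus met at every $f\in L^2([0,1])$. The range of $K$ is
dense and $(K^*\gamma)(z)=\int_z^1\gamma(x)\,dx$, so that (2.5) admits every
Lipschitz function $\varphi$ with $\varphi(1)=0$, with $\gamma=-\varphi'$.
Triangular weights are included. They violate (5.1), which would force
$\gamma$ to have a continuous version.

The conditions on $f$ are weaker than those of KLR even in the direct model,
where $\rho_k=1$. If $f_k=1/(k\log k)$ for $k\ge2$ and
$m\asymp\sqrt n/\log n$, then $\sqrt n\,r_n=O(1/\log n)$, although
$\sum_k|f_k|=\infty$.

\textbf{6.2. The remainder.} The order of the bound (4.1) cannot be improved
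in general. Take the direct model on $[0,1]$ with the cosine basis, normal
errors, and $f=\varphi=\varphi_0\equiv1$. Then $\Lambda(y)/I(\psi)=y$, and
(3.2) reduces to
\begin{equation}
\ff_0-f_0-\frac1n\sum_{i=1}^n\ell_i
=-\sum_{k=1}^m\hat f_k\cdot\frac1n\sum_{i=1}^ne_k(X_i). \tag{6.1}
\end{equation}
In each term on the right the two factors are centered and have covariance
$n^{-1}\E Ye_k(X)^2=1/n$. The expectation of (6.1) is therefore exactly
$-m/n=-r_n$. This is an instance of the own observation bias discussed by
Newey \& Robins (2018).

Let us finally point out that (4.1) bounds a first moment. It does not settle
the conjecture on the mean squared error in Section 6.2 of KLR, which is not
part of their theorem.

\end{document}
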